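\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bep}{\boldsymbol{\epsilon}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bzet}{\boldsymbol{\zeta}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}

\title{The Prony polynomial and the Laplace approximation\\
of the condensed density of a noisy Hankel pencil}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of Barone's small noise approximation of the condensed
density of the generalized eigenvalues of a Hankel pencil built from complex
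exponentials in Gaussian noise. The proof works with the coefficients of the
Prony polynomial, which solve a linear system. It needs neither the confluent
Vandermonde Jacobian nor a formula for the moments of products of quadratic
forms, and it gives a relative error $O(\sigma^2)$, uniformly near each node.
A slip in the original description of the minimum point is corrected. The bias
and variance of the associated diffusion kernel estimator are also derived,
under explicit assumptions on the kernel.
\end{abstract}

\section*{Introduction}

The complex exponentials approximation problem, to which several classical
moment problems reduce, asks for the distinct nodes $\xi_j\in\C$ and the nonzero
amplitudes $c_j\in\C$ of a signal
\[
s_k=\sum_{j=1}^{p^*}c_j\xi_j^k,\qquad k=0,\dots,n-1,\qquad n=2p\ge 2p^*,
\]
when only $\bd=s+\sigma\bep$ is observed. Bold letters stand for random
quantities, and $\bep$ has density $\pi^{-n}e^{-|\epsilon|^2}$ on $\C^n$. To a
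vector $d\in\C^n$ we attach the Hankel matrices
\[
U_0(d)=(d_{i+k})_{i,k=0}^{p-1},\qquad U_1(d)=(d_{i+k+1})_{i,k=0}^{p-1}.
\]
The nodes are estimated by the generalized eigenvalues $\bxi_1,\dots,\bxi_p$ of
the pencil $(U_1(\bd),U_0(\bd))$. If $h_n^{(j)}(z,\sigma)$ is the density of
$\bxi_j$, the condensed density is $h_n=\frac1p\sum_j h_n^{(j)}$.

Barone \cite[Th.~2.1]{kde} found that, for $z$ near $\xi_j$ and
$\sigma\downarrow0$, the density $h_n^{(j)}$ behaves like
$\sigma^{-2}G_je^{-\nu_j/\sigma^2}$ with explicit $G_j$ and $\nu_j$. The
diffusion equation and the kernel estimator of \cite{kde} are built on this
theorem. The only derivation known to us is the original one. It starts from an
integral over nodes and amplitudes, taken from \cite[Th.~2]{transf}, whose
Jacobian is a confluent Vandermonde determinant. The integral over the
amplitudes is written as the mean of a product of $p$ real quadratic forms and
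is expanded by the recursion of Bao and Ullah \cite{bu}. Laplace's formula is
then applied to the first term, near the true nodes. The rest of the integral is
not estimated, and the Hessian is not shown to be invertible. The same
coordinates are used for pure noise in \cite{univ}.

Our aim is to show that the theorem becomes elementary when the unknown is the
monic polynomial whose roots are the eigenvalues. Its coefficients solve a
linear system, and one change of variables gives their density. This density is
smooth even where roots collide, and the Gaussian mean that it contains never
has to be expanded. The same linear system gives a global lower bound for the
exponent, which locates the minimum, shows that it is nondegenerate and
separates it from the rest of the integral.

The tools are classical. Writing the least squares residual in terms of the
polynomial is the basis of the maximum likelihood versions of Prony's method
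\cite{bm,os}; see also \cite{zp}. Our formula for the density of the polynomial
is an instance of the Kac--Rice formula \cite{aw}, although we prove it
directly. The orthogonal splitting of the Gaussian exponent and the use of
Laplace's method are as in \cite{kde}. No result of these works is assumed.

Section 1 expresses the condensed density through the Prony polynomial.
Section 2 states the Laplace approximation and compares it with the statement in
\cite{kde}. Section 3 treats the other theorem of \cite{kde}, on the error of
the kernel estimator. The proofs are collected in the Appendix.

\section{The Prony polynomial and the condensed density}

We take $p=p^*$, as the statement in \cite{kde} implicitly does (see
Remark~\ref{rem:order}). The eigenvalues are numbered so that
$\sum_j|\bxi_j-\xi_j|$ is least, ties being broken by a fixed measurable rule.
Of course $h_n$ does not depend on the numbering.

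A monic polynomial $a(x)=\sum_{k=0}^pa_kx^k$ is identified with
$\underline a=(a_0,\dots,a_{p-1})^T\in\C^p$. The Euclidean norm of all the
coefficients of a polynomial, the leading one included, is denoted by
$\|\cdot\|$. Let $A=A(a)$ be the $p\times n$ matrix whose rows are the
coefficient vectors of $a,xa,\dots,x^{p-1}a$. Everything will follow from the
identity
\begin{equation}\label{lin}
A(a)\,d=U_0(d)\,\underline a+(d_p,\dots,d_{n-1})^T .
\end{equation}
For almost every $d$ we have $\det U_0(d)\neq0$, and then exactly one monic $a$
satisfies $A(a)d=0$. It is called the Prony polynomial of $d$. By \eqref{lin},
$U_0(d)^{-1}U_1(d)$ is its companion matrix, so its roots are the generalized
eigenvalues of the pencil.

Let $\Pi_a=I-A^H(AA^H)^{-1}A$ be the orthogonal projection onto $\ker A$, and put
\[
\nu(a)=|s-\Pi_as|^2,\qquad
F(a,\sigma)=\frac{\E\,\bigl|\det U_0\bigl(\Pi_a(s+\sigma\bep)\bigr)\bigr|^2}
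{\pi^p\det(AA^H)} .
\]
Both functions are smooth in $a$. Moreover $F$ is a polynomial in $\sigma$, and
it is even because $\bep$ and $-\bep$ have the same law.

\begin{lemma}\label{lem:dens}
The Prony polynomial of $\bd$ has density
$\sigma^{-2p}F(a,\sigma)e^{-\nu(a)/\sigma^2}$. Consequently
\begin{equation}\label{cond}
p\,h_n(z,\sigma)=\sigma^{-2p}\int_{\C^{p-1}}F(a,\sigma)\,e^{-\nu(a)/\sigma^2}
\,|u(z)|^2\,du,\qquad a=(x-z)u,
\end{equation}
where $u$ runs over the monic polynomials of degree $p-1$. The density
$h_n^{(j)}(z,\sigma)$ is the same integral, restricted to those $u$ for which
the root $z$ of $a$ receives the number $j$.
\end{lemma}

We always use these versions of the densities. When $p=1$, the space $\C^{0}$ is
a point of mass one, and empty products and determinants equal one.

Next we recall the quantities used in \cite{kde}. Fix $j$. Given distinct points
$\zeta_1,\dots,\zeta_p$, write $z=\zeta_j$ and
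$\omega=(\zeta_h)_{h\ne j}\in\C^{p-1}=\R^{n-2}$. Let $V$ be the $n\times p$
matrix with columns $(1,\zeta_h,\dots,\zeta_h^{n-1})^T$, and set
\[
Q=V^HV,\qquad \mu=Q^{-1}V^Hs,\qquad \Delta=\prod_{r<h}(\zeta_h-\zeta_r),
\]
\begin{equation}\label{nuK}
\nu_j(\omega,z)=|s-V\mu|^2,\qquad
K_j(\omega,z)=\frac{|\Delta|^8\prod_{h=1}^p|\mu_h|^2}{\pi^p\det Q}.
\end{equation}
In \cite{kde} the last function appears as
$\pi^{-p}\beta_0|\Delta|^8D_j^{-n-1/2}$. The two expressions agree, because the
definitions given there amount to $D_j=(\det Q)^2$ and
$\beta_0=\prod_h|D_j\mu_h|^2$.

\begin{lemma}\label{lem:roots}
If $a=\prod_h(x-\zeta_h)$ has distinct roots, then $\nu(a)=\nu_j(\omega,z)$ and
$F(a,0)\,|\Delta|^2=K_j(\omega,z)$.
\end{lemma}

\begin{lemma}\label{lem:bounds}
Let $a^*=\prod_h(x-\xi_h)$. There are constants $\kappa,C>0$ such that, for
every monic $a$ of degree $p$ and $0\le\sigma\le1$,
\[
\nu(a)\ge\kappa\,\frac{\|a-a^*\|^2}{\|a\|^2},\qquad
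F(a,\sigma)\le\frac{C}{\|a\|^{2p+2}} .
\]
\end{lemma}

\section{The Laplace approximation}

Let $\omega^*=(\xi_h)_{h\ne j}$, let $H_j(\omega,z)$ be the Hessian of $\nu_j$
with respect to $\omega\in\R^{n-2}$, and put
\[
G_j(\omega,z)=(2\pi)^{p-1}\bigl(\det H_j(\omega,z)\bigr)^{-1/2}K_j(\omega,z).
\]

\begin{theorem}\label{th:main}
There are neighborhoods $\mathcal N_j$ of $\xi_j$ and $\mathcal D_j$ of
$\omega^*$ with the following properties. For each $z\in\mathcal N_j$ the
function $\nu_j(\cdot,z)$ has a unique minimum point
$\hat\omega=\hat\omega(z)$ in $\mathcal D_j$, and $H_j(\hat\omega,z)$ is
positive definite. As $\sigma\downarrow0$, uniformly for $z\in\mathcal N_j$,
\begin{equation}\label{main}
h_n^{(j)}(z,\sigma)=\sigma^{-2}\,G_j(\hat\omega,z)\,
e^{-\nu_j(\hat\omega,z)/\sigma^2}\,\bigl(1+O(\sigma^2)\bigr).
\end{equation}
The same formula holds for $p\,h_n(z,\sigma)$.
\end{theorem}

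This is \cite[Th.~2.1]{kde}, with a uniform relative error in place of the sign
$\approx$. The following remarks explain how that statement has to be read.

\begin{remark}
In \cite{kde} the point $\hat\omega$ is described as the minimum point of
$\nu_j(\cdot,\xi_j)$, which is $\omega^*$. Laplace's formula, as applied there,
requires the minimum point of $\nu_j(\cdot,z)$. The two coincide at $z=\xi_j$,
but elsewhere the approximation with $\omega^*$ can be false. Take $p=2$,
$\xi=(0,1)$, $c=(1,1)$, $j=1$ and $\omega=1+w$. To first order in $(z,w)$ we
have $As=(z-w,-w)^T$, while
$AA^H=\left[\begin{smallmatrix}2&-1\\-1&2\end{smallmatrix}\right]$ at $a^*$.
Hence
\[
\nu_1=(As)^H(AA^H)^{-1}As
=\tfrac16|z|^2+2\bigl|w-\tfrac z2\bigr|^2+O\bigl(|z|^3+|w|^3\bigr).
\]
The minimum over $w$ is $\frac16|z|^2+O(|z|^3)$, whereas $w=0$ gives
$\frac23|z|^2+O(|z|^3)$. For small fixed $z\ne0$, using $\omega^*$ would
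therefore change \eqref{main} by a factor exponentially small in $\sigma^{-2}$.
\end{remark}

\begin{remark}\label{rem:order}
If $p>p^*$, then $\nu$ vanishes at every monic multiple of
$\prod_{h\le p^*}(x-\xi_h)$ of degree $p$. The minimum of $\nu_j(\cdot,\xi_j)$
is then not isolated, its Hessian is singular and $G_j$ is undefined. So the
assumption $p=p^*$ excludes no case in which the original statement has a
meaning.
\end{remark}

\begin{remark}
The integral by which \cite{kde} introduces $h_n^{(j)}$ runs over all orderings
of the roots, and so equals $p!\,h_n$. The proof given there retains only the
ordering close to $(\xi_1,\dots,\xi_p)$, which is the one our numbering selects.
The last assertion of Theorem~\ref{th:main} is independent of any such
convention.
\end{remark}

\section{The kernel estimator}

In \cite{kde} the leading term of \eqref{main}, with $t=\sigma^2$, is used to
choose the coefficient $\alpha$ of the diffusion equation
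\[
\partial_th=L[h],\qquad L[h]=\operatorname{div}\bigl(\alpha\nabla(h/\varrho)\bigr),
\]
where the stationary density $\varrho$ is positive and continuous. Let
$\Phi_t(z,\zeta)$ be the solution that starts from a unit mass at $\zeta$. From
independent observations $\bzet_1,\dots,\bzet_R$ with density $h$, for instance
$h=h_n^{(j)}$, one forms
\[
\bh(z,t)=\frac1R\sum_{r=1}^R\Phi_t(z,\bzet_r).
\]

Theorem 4.1 of \cite{kde} gives the bias and the variance of $\bh$. It takes as
given that $\Phi_t$ is a Markov transition density which, for small $t$, has the
form $t^{-1}G(z,\zeta)e^{-\nu(z,\zeta)/t}$, with a nonnegative function
$\nu(z,\zeta)$ vanishing at $z=\zeta$. Regularity conditions are left unstated.
We work with the following explicit assumptions.
\begin{itemize}
\item[(a)] $\Phi_t(\cdot,\zeta)$ is a probability density and tends weakly to
$\delta_\zeta$ as $t\downarrow0$. The Chapman--Kolmogorov equation holds, and so
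does the relation $\varrho(\zeta)\Phi_t(z,\zeta)=\varrho(z)\Phi_t(\zeta,z)$,
which expresses the symmetry of $L$. The operators
$T_tf=\int\Phi_t(\cdot,\zeta)f(\zeta)\,d\zeta$ form a strongly continuous
semigroup on $L^2(\C)$ with generator $L$.
\item[(b)] $t\,\Phi_t(z,\zeta)\le C$ for $t\le1$, and
$t\,\Phi_t(\zeta,\zeta)\to G(\zeta,\zeta)$ as $t\downarrow0$.
\end{itemize}
These are hypotheses on the kernel. Neither here nor in \cite{kde} are they
verified for the particular $\alpha$ chosen there. Theorem~\ref{th:main} does
not depend on them.

\begin{theorem}\label{th:mise}
Assume {\rm(a)} and {\rm(b)}, and let $h$ belong to the domain of $L$. Then, as
$t\downarrow0$,
\[
\int_\C\bigl(\E\,\bh(z,t)-h(z)\bigr)^2dz=t^2\bigl(\|L[h]\|_2^2+o(1)\bigr),\qquad
\int_\C\Var\bh(z,t)\,dz=\frac{\E_h[G]+o(1)}{2Rt},
\]
where $\E_h[G]=\int G(\zeta,\zeta)h(\zeta)\,d\zeta$ and the terms $o(1)$ do not
depend on $R$.
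\end{theorem}

When both constants are positive, the sum of the leading terms is least at
$t=\bigl(\E_h[G]/(4R\|L[h]\|_2^2)\bigr)^{1/3}$, which is the bandwidth of
\cite{kde}. The model for this theorem is the one-dimensional result of Botev,
Grotowski and Kroese \cite[Th.~1]{bgk}, who also use the Chapman--Kolmogorov
equation to evaluate squared norms. The Neumann heat kernel of a bounded domain
is treated in \cite[App.~E]{ntmk}.

\begin{thebibliography}{10}

\bibitem{aw} J.-M. Aza\"{\i}s and M. Wschebor, \emph{Level Sets and Extrema of
Random Processes and Fields}, Wiley, Hoboken, 2009.

\bibitem{bu} Y. Bao and A. Ullah, Expectation of quadratic forms in normal and
nonnormal variables with applications, \emph{J. Statist. Plann. Inference} 140
(2010), 1193--1205.

\bibitem{kde} P. Barone, Kernel density estimation via diffusion and the complex
exponentials approximation problem, \emph{Quart. Appl. Math.} 72 (2014), no.~2.
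Statements are numbered as in arXiv:1206.0963.

\bibitem{transf} P. Barone, A new transform for solving the noisy complex
exponentials approximation problem, \emph{J. Approx. Theory} 155 (2008), 1--27.

\bibitem{univ} P. Barone, On the universality of the distribution of the
generalized eigenvalues of a pencil of Hankel random matrices, arXiv:1209.6543
(2012).

\bibitem{bgk} Z. I. Botev, J. F. Grotowski and D. P. Kroese, Kernel density
estimation via diffusion, \emph{Ann. Statist.} 38 (2010), 2916--2957.

\bibitem{bm} Y. Bresler and A. Macovski, Exact maximum likelihood parameter
estimation of superimposed exponential signals in noise, \emph{IEEE Trans.
Acoust. Speech Signal Process.} 34 (1986), 1081--1089.

\bibitem{ntmk} T. Nakagawa, K. Takanashi, K. McAlinn and T. Kanamori, Fast
boundary-aware spatial intensity estimation on complex domains,
arXiv:2607.22366 (2026).

\bibitem{os} M. R. Osborne and G. K. Smyth, A modified Prony algorithm for
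exponential function fitting, \emph{SIAM J. Sci. Comput.} 16 (1995), 119--138.

\bibitem{zp} R. Zhang and G. Plonka, Optimal approximation with exponential sums
by a maximum likelihood modification of Prony's method, \emph{Adv. Comput.
Math.} 45 (2019).

\end{thebibliography}

\section*{Appendix}

\subsection*{Proof of Lemma \ref{lem:dens}}

Split $d=(d',d'')$ and $A=[A_0\;\,A_1]$ into halves. The block $A_1$ is
triangular with unit diagonal, so $Ad=0$ means
\[
d=Bd',\qquad B=\begin{bmatrix}I\\ M\end{bmatrix},\qquad M=-A_1^{-1}A_0 .
\]
Thus $(d',\underline a)$ are coordinates on the set $\{\det U_0(d)\ne0\}$.
Differentiating $A(a)d=0$ at fixed $d'$ gives
$U_0(d)\,\delta\underline a+A_1\,\delta d''=0$. Hence the holomorphic map
$(d',\underline a)\mapsto d$ has real Jacobian $|\det U_0(d)|^2$, and the Prony
polynomial has density
\[
(\pi\sigma^2)^{-2p}\int_{\C^p}|\det U_0(Bd')|^2\,e^{-|Bd'-s|^2/\sigma^2}\,dd' .
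\]
Substitute $v=Bd'\in\ker A$. Since $A=A_1[-M\;\,I]$, volumes are multiplied by
\begin{equation}\label{gram}
\det(B^HB)=\det(I+M^HM)=\det(I+MM^H)=\det(AA^H). \tag{A.1}
\end{equation}
Now $|v-s|^2=\nu(a)+|v-\Pi_as|^2$, and
$(\pi\sigma^2)^{-p}e^{-|v-\Pi_as|^2/\sigma^2}$ is the density of $\Pi_a\bd$ on
$\ker A$. This proves the first assertion.

The map $(z,u)\mapsto(x-z)u$ has differential $-u\,\delta z+(x-z)\,\delta u$.
Expanding polynomials in powers of $x-z$ is a change of basis of determinant
one, and it makes this differential triangular with diagonal $-u(z),1,\dots,1$.
The real Jacobian is therefore $|u(z)|^2$. Almost every $a$ has exactly $p$
preimages, one for each root. Changing variables gives \eqref{cond} if all of
them are counted, and $h_n^{(j)}$ if only the $j$-th is counted. \qed

\subsection*{Proof of Lemma \ref{lem:roots}}

We have $AV=0$, and both matrices have rank $p$. So $\ker A$ is the range of
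$V$, which gives $\Pi_as=V\mu$ and $\nu(a)=\nu_j(\omega,z)$. The upper half $W$
of $V$ is a Vandermonde matrix with determinant $\Delta$, and
\begin{equation}\label{vand}
U_0(V\mu)=W\diag(\mu)\,W^T,\qquad V=BW. \tag{A.2}
\end{equation}
The first identity gives $|\det U_0(\Pi_as)|^2=|\Delta|^4\prod_h|\mu_h|^2$. The
second, with \eqref{gram}, gives $\det(AA^H)=|\Delta|^{-2}\det Q$. Inserting
these in $F(a,0)|\Delta|^2$ yields $K_j$. \qed

\subsection*{Proof of Lemma \ref{lem:bounds}}

Since $A(a^*)s=0$, identity \eqref{lin} gives
\[
|U_0(s)(\underline a-\underline a^*)|^2=|As|^2=|A(s-\Pi_as)|^2
\le p\,\|a\|^2\,\nu(a).
\]
The matrix $U_0(s)$ is invertible, by \eqref{vand} with $\zeta=\xi$ and $\mu=c$.
The first bound follows.

The rows of $A(a)$ are independent for every nonzero polynomial $a$ of degree at
most $p$, monic or not. By homogeneity and compactness of the unit sphere,
$\det(AA^H)\ge\kappa'\|a\|^{2p}$ with $\kappa'>0$. If $a$ is monic and $Av=0$,
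Cramer's rule applied to \eqref{lin} shows that each $a_k\det U_0(v)$ is, up to
sign, a $p\times p$ determinant whose entries are coordinates of $v$. Hence
$\|a\|\,|\det U_0(v)|\le C'|v|^p$. Take $v=\Pi_a\bd$. Then $|v|\le|\bd|$, and
$\E|\bd|^{2p}$ is bounded for $\sigma\le1$, so the second bound follows. \qed

\subsection*{Proof of Theorem \ref{th:main}}

Write $u_\omega=\prod_{h\ne j}(x-\zeta_h)$. Iterating the Jacobian found at the
end of the proof of Lemma~\ref{lem:dens} shows that $\omega\mapsto u_\omega$ is
a diffeomorphism near $\omega^*$, and that
$|u_\omega(z)|^2du=|\Delta|^2d\omega$. Constants below do not depend on $z$ or
on $\sigma\le1$.

\medskip\noindent\emph{The minimum.}
By Lemmas \ref{lem:roots} and \ref{lem:bounds}, the function
$\nu_j(\cdot,\xi_j)$, which vanishes at $\omega^*$, is at least a positive
multiple of $|\omega-\omega^*|^2$ near that point. So $H_j(\omega^*,\xi_j)$ is
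positive definite. Also $K_j(\omega^*,\xi_j)>0$, since $\mu=c$ there. Choose
$\delta,\lambda>0$, with $4\delta$ less than the distance between any two nodes,
such that
\[
H_j\ge2\lambda I,\quad K_j\ge\lambda\qquad\text{for }
\omega\in\mathcal D_j:=\{|\omega-\omega^*|\le2\delta\},\quad |z-\xi_j|\le2\delta .
\]
In this range each root is closer to its own node than to any other. Hence
$\omega\mapsto u_\omega$ is injective, and $z$ receives the number $j$.

By Lemma~\ref{lem:bounds}, $\nu(a)\to0$ forces $a\to a^*$, and then the roots of
$a$ tend to the nodes. So there is $\eta\in(0,\lambda\delta^2]$ such that, for
$|z-\xi_j|\le2\delta$,
\begin{equation}\label{gap}
\nu\bigl((x-z)u\bigr)<2\eta\quad\Longrightarrow\quad
u=u_\omega\ \text{ for some $\omega$ with } |\omega-\omega^*|<\delta. \tag{A.3}
\end{equation}
Let $\mathcal N_j=\{z:\ |z-\xi_j|<2\delta,\ \nu_j(\omega^*,z)<\eta\}$ and take
$z\in\mathcal N_j$. The strictly convex function $\nu_j(\cdot,z)$ has a unique
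minimum point $\hat\omega$ in $\mathcal D_j$, with value $\hat\nu<\eta$. By
\eqref{gap}, $|\hat\omega-\omega^*|<\delta$. Thus $\hat\omega$ is a stationary
point, and the ball $\mathcal B=\{|\omega-\hat\omega|<\delta\}$ lies in
$\mathcal D_j$.

\medskip\noindent\emph{Away from the minimum.}
Suppose that $u$ is not of the form $u_\omega$ with $\omega\in\mathcal B$. Then
$\nu((x-z)u)\ge\hat\nu+\eta$. This follows from $H_j\ge2\lambda I$ if
$u=u_\omega$ with $\omega\in\mathcal D_j$, and from \eqref{gap} otherwise. Since
$z$ is bounded, we have $|u(z)|\le C\|u\|$ and, dividing $a$ by $x-z$, also
$\|u\|\le C\|a\|$. By Lemma~\ref{lem:bounds}, these $u$ contribute to
\eqref{cond} at most
\[
C\sigma^{-2p}e^{-(\hat\nu+\eta)/\sigma^2}\int_{\C^{p-1}}\|u\|^{-2p}\,du
=\sigma^{-2}e^{-\hat\nu/\sigma^2}\,O(\sigma^2).
\]
The integral converges because $\|u\|\ge1$ and the real dimension is $2p-2$. The
contribution of these $u$ to $h_n^{(j)}$ is no larger.

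\medskip\noindent\emph{Near the minimum.}
The remaining $u$ contribute equally to $p\,h_n$ and to $h_n^{(j)}$. Put
$k(\omega,\sigma)=F((x-z)u_\omega,\sigma)\,|\Delta|^2$. This function is smooth
in $(\omega,z,\sigma)$ and even in $\sigma$, and $k(\omega,0)=K_j(\omega,z)$ by
Lemma~\ref{lem:roots}. Substitute $\omega=\hat\omega+\sigma y$ with
$y\in\R^{2p-2}$. By Taylor's formula for $\nu_j$, the contribution equals
$\sigma^{-2}e^{-\hat\nu/\sigma^2}\int_{|y|<\delta/\sigma}g(y,\sigma)\,dy$, where
\[
g(y,\tau)=k(\hat\omega+\tau y,\tau)\,
\exp\Bigl(-\int_0^1(1-\theta)\,y^TH_j(\hat\omega+\theta\tau y,z)\,y\;d\theta\Bigr).
\]
For $|\tau|\le\sigma$ and $|y|<\delta/\sigma$ the integral in the exponent is at
least $\lambda|y|^2$, so $|\partial_\tau^2g|\le C(1+|y|)^6e^{-\lambda|y|^2}$.
Since $g(-y,\tau)=g(y,-\tau)$, the function $\partial_\tau g(y,0)$ is odd in $y$
and integrates to zero over the ball. Therefore
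\[
\int_{|y|<\delta/\sigma}g(y,\sigma)\,dy
=K_j(\hat\omega,z)\int_{|y|<\delta/\sigma}e^{-\frac12y^TH_j(\hat\omega,z)y}\,dy
+O(\sigma^2)=G_j(\hat\omega,z)+O(\sigma^2).
\]
Finally $G_j(\hat\omega,z)$ is bounded away from zero on $\mathcal N_j$, because
$K_j\ge\lambda$ and $H_j$ is bounded. Adding the two contributions gives
\eqref{main}, both for $h_n^{(j)}$ and for $p\,h_n$. \qed

\subsection*{Proof of Theorem \ref{th:mise}}

We have $\E\,\bh(\cdot,t)=T_th$, and $(T_th-h)/t\to L[h]$ in $L^2$ because $h$
is in the domain of the generator. This is the first formula. By independence,
\[
R\int_\C\Var\bh(z,t)\,dz
=\int_\C\|\Phi_t(\cdot,\zeta)\|_2^2\,h(\zeta)\,d\zeta-\|T_th\|_2^2,
\]
and the last term stays bounded as $t\downarrow0$. The Chapman--Kolmogorov
equation gives
\[
t\,\|\Phi_t(\cdot,\zeta)\|_2^2-t\,\Phi_{2t}(\zeta,\zeta)
=\int_\C t\bigl[\Phi_t(z,\zeta)-\Phi_t(\zeta,z)\bigr]\,\Phi_t(z,\zeta)\,dz .
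\]
By (b) and the symmetry relation in (a),
\[
t\,|\Phi_t(z,\zeta)-\Phi_t(\zeta,z)|
\le C\min\bigl\{1,\,|1-\varrho(\zeta)/\varrho(z)|\bigr\}.
\]
The right side is a bounded continuous function of $z$ that vanishes at $\zeta$,
so its integral against $\Phi_t(\cdot,\zeta)$ tends to zero. Hence
$t\,\|\Phi_t(\cdot,\zeta)\|_2^2\to\frac12G(\zeta,\zeta)$. Since also
$t\,\|\Phi_t(\cdot,\zeta)\|_2^2\le C$, dominated convergence gives the second
formula. \qed

\end{document}
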